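# How Often Must an Online Classifier Randomize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded surrogate regret in online classification requires random predictions. We determine on how many rounds they are needed. For the hinge loss with $K$ classes, unit-norm inputs and comparators of norm at most $R$, the answer is $(1+o(1))KR\sqrt{2T}$ rounds out of $T$. A bound that is quadratic in the norm of every comparator forces $\Omega(T)$ such rounds in the worst case. We nevertheless give a parameter-free algorithm with such a bound, for the hinge and logistic losses, that randomizes $O((1+B_T)\sqrt T)$ times for fixed $K$. Here $B_T$ is the largest norm reached by the regularized empirical risk minimizer. Under delayed feedback, two classes and three classes behave differently. For $K=2$ a delay $D$ does not even change the leading constant, whereas for $K\ge3$ it multiplies the number of randomized rounds by $\Theta(\sqrt{D+1})$.

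## 1 Introduction

In round $t=1,\dots,T$ of online classification, the learner sees a nonzero input $x_t\in\mathbb R^d$, chooses a distribution $p_t$ on $[K]$, predicts $y'_t\sim p_t$, and is told the label $y_t$. The label may depend on the past and on $p_t$, but not on $y'_t$. Let

$$M_T=\sum_{t=1}^T\big(1-p_t(y_t)\big),\qquad L_T(U)=\sum_{t=1}^T\ell(Ux_t,y_t),\qquad N_T=\big|\{t\le T: p_t\text{ is not a point mass}\}\big|,$$

where $\ell$ is a surrogate loss and $U\in\mathbb R^{K\times d}$ is a comparator. Thus $\mathbb E[M_T]$ is the expected number of mistakes, $M_T-L_T(U)$ is the surrogate regret, and $N_T$ counts the *randomized rounds*.

The Perceptron never randomizes, and its surrogate regret is of order $\sqrt T$. Gaptron [van der Hoeven, 2020] randomizes, and its surrogate regret does not grow with $T$. Razawy et al. [2026] showed that it suffices to randomize on *unstable* rounds, where one update could change the predicted label. They measure how often this happens in experiments, but it can happen on every round. If $x_t=1$ and the labels alternate, their binary algorithm has $N_T=T$. We ask how small $N_T$ can be if the guarantee is to be kept.

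Earlier analyses pay for each update in the round in which it is made. We keep one account for the whole sequence. The total cost of the updates grows like the square root of their number, while each randomized round earns a fixed credit that never expires. This leads to the following results.

**The trade-off for the hinge loss.** An algorithm with $O(Kd)$ time per round turns a randomization budget into a surrogate regret bound (Theorem 1). For budgets of order $T^\theta$ with $\frac12\le\theta<1$, no algorithm achieves the same bound with fewer randomized rounds, including the leading constant (Corollary 4). A parameter-free version randomizes a bounded number of times on any finite set of inputs, whatever the labels (Corollary 2).

**A parameter-free algorithm for the hinge and logistic losses.** By spending its credit on stronger regularization, a second algorithm adapts $N_T$ to the norm of the regularized empirical risk minimizer (Theorem 6). Its worst-case surrogate regret bounds are at least as good as those of Razawy et al. [2026]. For the binary hinge loss its bound on $N_T$ is optimal up to a constant (Theorem 7).

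**Delayed and bandit feedback.** With two classes, delay requires no extra randomization. The same argument gives a deterministic algorithm whose cost of delay is additive (Theorem 8). With three or more classes, delay costs a factor $\sqrt{D+1}$, and bandit feedback forces $N_T=\Omega(T)$ (Theorem 9).

Table 1: Results for inputs of norm at most one, with $B=\|U\|$. The loss is the hinge loss unless stated otherwise.

| Reference | Setting | Surrogate regret | Randomized rounds |
|---|---|---|---|
| Razawy et al. [2026] | all $U$ | $KB^2$ | up to $T$, even with one input |
| Corollaries 2, 4 | $B\le R$ | $KB^2$ | $(1+o(1))KR\sqrt{2T}$, optimal |
| Corollary 4 | all $U$, $p>2$ | $O(1+B^p)$ | $\Theta(T^{p/(2p-2)})$ |
| Corollary 2 | all $U$, finite input set | $KB^2$ | $O(1)$ |
| Theorem 6 | all $U$ | $\frac23(K+1)B^2$ | $O(K(1+B_T)\sqrt T)$ |
| Theorem 6 | all $U$, logistic | $2B^2$ | $O((1+B_T)\sqrt T)$ |
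| Theorem 8 | delay, $K=2$, $B\le R$ | $O((D+1)B^2)$ | as without delay |
| Theorem 9 | delay, $K\ge3$, $B\le R$ | $(D+1)KB^2$ | $\Theta(KR\sqrt{(D+1)T})$ |
| Theorem 9 | bandit, $K\ge3$ | $o(T)$ | $\Omega(T)$ |

**Organization.** Section 2 gives the trade-off, Section 3 the adaptive algorithm, and Section 4 the results on restricted feedback. Proofs are in the appendices.

### 1.1 Further Related Work

Bounded surrogate regret was developed further by van der Hoeven et al. [2021], Sakaue et al. [2024] and, under delay, Shibukawa et al. [2025]. We know of no earlier bound on the number of randomized rounds that it requires. Exploiting the gap between the surrogate and the zero-one loss is the idea of van der Hoeven [2020]. The stability test in Algorithm 1 is that of Razawy et al. [2026].

If the comparator is charged the zero-one loss, Cover's [1965] argument shows that sublinear regret needs linearly many randomized rounds. Budinich and Fortnow [2011] study limited randomness in the closely related game of matching pennies. With two classes a fair coin acts as an abstention of cost $\frac12$. Abstention has been studied against zero-one benchmarks by Sayedi et al. [2010] and Neu and Zhivotovskiy [2020].

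We use several known tools. Tracking the optimal value of a regularized objective follows the primal-dual view of Shalev-Shwartz and Singer [2007]. Playing orthogonally to a running sum is the adversary of Abernethy et al. [2008]. Replacing missing updates by guesses is the optimistic approach to delay of Flaspohler et al. [2021]. Our bandit adversary adapts the standard one that always answers "wrong" [see Auer and Long, 1999].

**Notation.** Norms are Euclidean or Frobenius, and $X_t=\max_{s\le t}\|x_s\|$. For scores $s\in\mathbb R^K$, the margin of label $y$ is $m(s,y)=s_y-\max_{k\ne y}s_k$, and $y^\star(s)$ is a label of largest score. The hinge loss is $(1-m(s,y))_+$. The logistic loss is $-\log_2q_y$, where $q$ is the softmax of $s$.

Our upper bounds hold on every play. The lower bounds cover learners with a hidden random state, by taking $p_t$ to be the conditional law of $y'_t$ given the visible past.

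## 2 Randomization as a Resource

This section concerns the hinge loss.

### 2.1 Randomizing on a Budget

A *budget* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ and $g(u+4)\le g(u)+1$. Define

$$\mathcal R_g(B)=\sup_{u\ge0}\Big\{B\sqrt u-\frac{g(u)}K\Big\}.$$

> **Algorithm 1** (budget $g$). Start with $W_1=0$. In round $t$:
>
> 1. Set $s_t=W_tx_t$, $\;y^\star_t=y^\star(s_t)$ and $u_t=\|W_t\|^2/X_t^2$.
> 2. If $m(s_t,y_t^\star)\le\|x_t\|^2$ and $N_{t-1}<g(u_t+2)$, predict uniformly on $[K]$. Otherwise predict $y_t^\star$.
> 3. If the round was randomized or $y_t\ne y_t^\star$, set $W_{t+1}=W_t+Z_t$. Here $Z_t=(e_{y_t}-e_{k_t})x_t^\top$, and $k_t$ is a highest-scoring label other than $y_t$. Otherwise set $W_{t+1}=W_t$.

The algorithm randomizes over all labels, and not only the competitive ones, so that every randomized round earns credit.

**Theorem 1.** *For every $U$, Algorithm 1 satisfies $M_T\le L_T(U)+\mathcal R_g(X_T\|U\|)$. Moreover,*

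$$N_T\le1+g\Big(\min\big\{2+\max_{t\le T}u_t,\;2M_T+3N_T\big\}\Big).$$

**Corollary 2.**

*(a) With $g(u)=\min\{u/4,KR\sqrt u\}$, we have $M_T\le L_T(U)+KX_T^2\|U\|^2$ whenever $X_T\|U\|\le R$, and*

$$N_T\le KR\sqrt{2M_T+3}+3K^2R^2+1.$$

*(b) With $g(u)=u/4$, the same regret bound holds for every $U$. If the inputs belong to a finite set, then $N_T$ is bounded by a constant that depends only on this set and on $K$.*

The bound $KX_T^2\|U\|^2$ is the worst-case form of the guarantee of Razawy et al. [2026, Corollary 4]. What we preserve is this guarantee. On a particular sequence, more randomization may give fewer mistakes.

### 2.2 A Matching Lower Bound

**Theorem 3.** *For every learner and every $T$, there is an adversary with unit-norm inputs in $\mathbb R^{T+1}$ such that, on every play and for every $0<B\le\sqrt{T/2}$,*

$$\max_{\|U\|\le B}\{M_T-L_T(U)\}\ \ge\ \sqrt2B(\sqrt T-1)-\Big(\frac1K+\frac{3B}{\sqrt T}\Big)N_T .$$

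**Corollary 4.** *Fix $K$, $\alpha>0$ and $\theta\in[\frac12,1)$, and let $g(u)=\min\{u/4,\alpha u^\theta\}$.*

*(a) Algorithm 1 has $N_T\le(1+o(1))\,\alpha(2T)^\theta$.*

*(b) Every learner that guarantees surrogate regret $\mathcal R_g(\|U\|)$ on unit-norm inputs can be forced to have $N_T\ge(1-o(1))\,\alpha(2T)^\theta$.*

*(c) Every learner that guarantees surrogate regret $K\|U\|^2$ for all $U$ on unit-norm inputs can be forced to have $N_T\ge T/6-\sqrt T$.*

For $\theta>\frac12$, the function $\mathcal R_g(B)$ grows like $B^p$ with $p=2\theta/(2\theta-1)$. At the other end, Theorem 3 shows that any surrogate regret of order $o(\sqrt T)$ on the ball of radius $R$ already needs $(1-o(1))KR\sqrt{2T}$ randomized rounds.

**Remark.** The order of the answer does not depend on counting slightly random rounds in full. Let $\rho_T=\sum_t(1-\max_kp_t(k))$, so that $\rho_T\le N_T$. Play $x_t=e_t$ with a least likely label, and let column $t$ of $U$ be $(B/\sqrt T)e_{y_t}$, where $B\le\sqrt T$. Then

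$$M_T-L_T(U)\ge B\sqrt T-\frac{\rho_T}{K-1}.$$

For the logistic loss with $K=2$, the same play gives $\frac12B\sqrt T-\rho_T$, because $\log_2(1+e^{-m})\le1-m/2$ on $[0,1]$.

## 3 A Parameter-Free Algorithm for the Hinge and Logistic Losses

Corollary 4(c) uses a sequence on which good comparators have norm of order $\sqrt T$. We now show that the learner only needs to pay for large comparators once the data call for them.

Fix the following constants.

| Loss | $\gamma$ | $\Lambda^2$ | $c=\Lambda^2/(3\gamma)$ |
|---|---|---|---|
| hinge | $1/(K+1)$ | $2$ | $\frac23(K+1)$ |
| logistic | $1/4$ | $3/2$ | $2$ |

Call scores $s$ *unstable* if $\ell(s,y)<1+\gamma$ for some $y\ne y^\star(s)$. For the hinge loss, let $\pi(s)$ put mass $2\gamma$ on $y^\star(s)$ and mass $\gamma$ on every other label. For the logistic loss, let $\pi(s)$ be uniform on the two highest-scoring labels.

**Lemma 5.** *For both losses:*

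*(i) $\ell(s,y)\ge1$ whenever $y\neq y^\star(s)$;*

*(ii) $\min\{\ell(\cdot,y),1+\gamma\}$ is $\Lambda$-Lipschitz, and $\ell(\cdot,y)$ is $3$-Lipschitz;*

*(iii) if $s$ is unstable, then $\ell(s,y)\ge1-\pi_y(s)+\gamma$ and $\pi_y(s)\le\frac23$ for all $y$.*

Define

$$W_t(\lambda)=\arg\min_U\big\{L_{t-1}(U)+\lambda X_t^2\|U\|^2\big\},\qquad B_T=\max_{t\le T}X_t\|W_t(c)\|.$$

The quantity $B_T$ depends only on the examples, and not on the learner.

> **Algorithm 2.** Start with radius $r=1$, counter $n=0$ and allowance $A=0$. In round $t$:
>
> 1. While $r<1+X_t\|W_t(c)\|$, double $r$ and set $n=A=0$.
> 2. Set $\lambda=c+\gamma n/(8r^2)$ and $s_t=W_t(\lambda)x_t$.
> 3. If $s_t$ is unstable and $A=0$, predict from $\pi(s_t)$, increase $n$ by one, and set $A=\lfloor\gamma^2n/(16\Lambda^2r^2)\rfloor$.
> 4. Otherwise predict $y^\star(s_t)$. If $s_t$ is unstable and the prediction is wrong, decrease $A$ by one.

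Half of the credit of a randomized round pays for an increase in $\lambda$. The other half pays for the next $A$ deterministic mistakes on unstable rounds. A larger $\lambda$ makes each such mistake cheaper, so the gaps between randomized rounds grow. When the radius doubles, the extra regularization is dropped at no cost in regret.

**Theorem 6.** *For both losses and every $U$, Algorithm 2 satisfies*

$$M_T\le L_T(U)+cX_T^2\|U\|^2\qquad\text{and}\qquad N_T\le\frac{32\Lambda}{\gamma}(1+B_T)\sqrt{M_T}.$$

For the hinge loss $c\le K$. For the logistic loss $c=2$, compared with $1/(2\ln2\,(1-\ln2))\approx2.35$ in Razawy et al. [2026, Theorem 7], and neither of our two bounds depends on $K$. The price is computational: the algorithm stores the data and solves two strongly convex programs per round.

**Theorem 7.** *Consider the hinge loss with $K=2$, and a learner that guarantees surrogate regret $C\|U\|^2$ for all $U$ and all horizons on unit-norm inputs. For all integers $J\ge1$ and $n\ge\max\{81,C^2\}$, an adversary can force*

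$$B_T\le2\sqrt J\qquad\text{and}\qquad N_T\ge J\sqrt n$$

*at some time $T\le3Jn$. In particular, $N_T\ge\frac16(1+B_T)\sqrt T$.*

We do not settle whether the factor $K$ in Theorem 6 is needed for the hinge loss, or whether the dependence on $B_T$ is optimal for the logistic loss.

## 4 Delayed and Bandit Feedback

We return to the hinge loss and assume $\|x_t\|\le1$. Under delay, the label of round $t$ arrives by the end of round $t+D$, where $D$ is known.

Running $D+1$ copies of Algorithm 1 in rotation [Weinberger and Ordentlich, 2002] gives surrogate regret $(D+1)K\|U\|^2$ for $\|U\|\le R$. By Corollary 2(a) and Cauchy–Schwarz, it has

$$N_T\le(1+o(1))KR\sqrt{2(D+1)T}.\tag{1}$$

Whether the factor $\sqrt{D+1}$ is needed depends on the number of classes.

### 4.1 Two Classes

We use labels $\pm1$, comparators $v\in\mathbb R^d$ and the loss $(1-y\langle v,x\rangle)_+$. This corresponds to the matrix $U$ with rows $\pm v/2$, for which $\|U\|^2=\|v\|^2/2$.

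With two classes, the learner knows what the label is *if* its prediction is wrong, so it can make that update at once. If the guess must later be corrected, then the prediction was right on an unstable round. This earns the credit that pays for the correction.

> **Algorithm 3** (radius $R\ge0$, delay $D$). Each round has a provisional update $h_t$ and a final update $z_t$. In round $t$, let $P_t$ be the set of earlier rounds whose labels are missing, and set
> $$\tilde w_t=\sum_{s<t,\ s\notin P_t}z_s+\sum_{s\in P_t}h_s,\qquad y_t^\star=\operatorname{sign}\langle\tilde w_t,x_t\rangle\in\{\pm1\}.$$
>
> 1. If $|\langle\tilde w_t,x_t\rangle|>D+\frac12$, the round is *stable*. Predict $y_t^\star$, and let $h_t=0$ and $z_t=\mathbb 1[y_t\ne y_t^\star]\,y_tx_t$.
> 2. Otherwise the round is *unstable*. Let $h_t=-y_t^\star x_t$ and $z_t=y_tx_t$. If this is the $i$-th unstable round and $N_{t-1}<2R\sqrt i$, flip a fair coin. If not, predict $y_t^\star$.

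**Theorem 8.** *Algorithm 3 has $N_T\le2R\sqrt T+1$, and*

$$M_T\le L_T(v)+(6D+1)\|v\|^2\qquad\text{for all }\|v\|\le R.$$

*For $R=0$ it is deterministic, and for every $v$,*

$$M_T\le L_T(v)+\|v\|\sqrt{M_T}+\tfrac{3D+1}2\|v\|^2 .$$

By Theorem 3 with $B=R/\sqrt2$, the leading term $2R\sqrt T$ is optimal even without delay. For comparison with the second bound, the standard analysis of $D+1$ Perceptrons in rotation gives the term $\|v\|\sqrt{(D+1)M_T}$.

### 4.2 Three or More Classes

With a third label, the adversary can make a prediction wrong and still have a choice of label.

**Theorem 9.** *Let $K\ge3$ and fix any learner.*

*(a) Suppose that all delays equal $D$, that $D+1$ divides $T$, and that $\varepsilon=B\sqrt{(D+1)/T}\le1$. There are an adversary and a comparator with $\|U\|=B$ such that*

$$\mathbb E[M_T-L_T(U)]\ge\tfrac13B\sqrt{(D+1)T}-\big(\tfrac1K+2\varepsilon\big)\mathbb E[N_T].$$

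*(b) Suppose that the learner only observes $\mathbb 1[y'_t\ne y_t]$. There are an adversary and a comparator with $\|U\|=1$ such that*

$$\mathbb E[M_T-L_T(U)]\ge\tfrac13\big(T-7\,\mathbb E[N_T]\big).$$

Hence (1) is optimal up to a universal constant for $K\ge3$. In (b), the adversary uses its ability to react to past predictions.

## A Details of Randomization as a Resource (Section 2)

### A.1 Details of Section 2.1

**Proof of Theorem 1.** We first show by induction that

$$g\big(\|W_{t+1}\|^2/X_t^2\big)\le N_t.\tag{2}$$

Since $X_t$ is nondecreasing, the induction hypothesis gives $g(u_t)\le N_{t-1}$. For $t=1$ this holds because $g(0)=0$. Rounds without an update therefore preserve (2). On the other rounds,

$$\frac{\|W_{t+1}\|^2}{X_t^2}=u_t+\Delta_t,\qquad\Delta_t=\frac{2m(s_t,y_t)+2\|x_t\|^2}{X_t^2}.$$

Write $m_t^\star=m(s_t,y_t^\star)\ge0$, and note that $m(s_t,y_t)\le-m_t^\star$ if $y_t\ne y_t^\star$. There are three cases.

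- *Randomized round.* Here $m(s_t,y_t)\le m^\star_t\le\|x_t\|^2$, so $\Delta_t\le4$. Also $g(u_t+4)\le g(u_t)+1\le N_t$.
- *Deterministic mistake with $m_t^\star>\|x_t\|^2$.* Here $\Delta_t<0$.
- *Deterministic mistake with $m_t^\star\le\|x_t\|^2$.* Here $\Delta_t\le2$. Since the algorithm did not randomize, $g(u_t+2)\le N_{t-1}$.

This proves (2).

Let $\tau_t$ be the number of updates up to round $t$, so that $M_T=\tau_T-N_T/K$. On update rounds, $\ell(Ux_t,y_t)\ge1-\langle U,Z_t\rangle$. Hence $L_T(U)\ge\tau_T-\|U\|\|W_{T+1}\|$. With $u=\|W_{T+1}\|^2/X_T^2$, inequality (2) gives

$$M_T-L_T(U)\le X_T\|U\|\sqrt u-g(u)/K\le\mathcal R_g(X_T\|U\|).$$

For the second claim, assume $N_T\geq1$ and let $t$ be the last randomized round. Then $N_T-1<g(u_t+2)$. The three cases also give $u_t\le2\tau_{t-1}+2N_{t-1}$. Therefore $u_t+2\le2\tau_T+2N_T\le2M_T+3N_T$. ∎

**Proof of Corollary 2.** We have $\sup_u\{B\sqrt u-u/(4K)\}=KB^2$, and $B\sqrt u-R\sqrt u\le0$ for $B\le R$. This gives both regret bounds.

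In (a), if $N_T\ge1$, then $x=N_T-1$ satisfies $x^2\le K^2R^2(2M_T+3+3x)$. Hence $x\le3K^2R^2+KR\sqrt{2M_T+3}$.

For (b) we use the perceptron cycling theorem [Minsky and Papert, 1969; Block and Levin, 1970]:

> For every finite subset $F$ of a Euclidean space there is a constant $C_F$ such that every sequence with $w_{i+1}=w_i+f_i$, $f_i\in F$ and $\langle w_i,f_i\rangle\le0$ satisfies $\|w_i\|\le\|w_0\|+C_F$.

Let $X$ be the largest norm in the input set. The updates $Z_t$ range over a finite set and satisfy $\langle W_t,Z_t\rangle\le X^2$. Add one coordinate, and split each update into two steps:

$$(W_t,0)\ \to\ (W_t,-X)\ \to\ (W_t+Z_t,0).$$

The steps $(0,-X)$ and $(Z_t,X)$ each have a nonpositive inner product with their starting point. So $\|W_t\|$, and with it $u_t$, is bounded in terms of the input set and $K$. Theorem 1 completes the proof. ∎

### A.2 Details of Section 2.2

**Proof of Theorem 3.** Let $\sigma^2=1/(1+\sqrt T)$ and $x_t=\sigma e_0+\sqrt{1-\sigma^2}\,e_t$. On a deterministic round, the adversary picks $y_t\in\{1,2\}$ different from the prediction. On a randomized round, it picks a least likely label.

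Put $\varepsilon=\sqrt2B/(1+\sqrt T)\le1$ and define $U$ by its columns.

- Column $0$ is $\frac{\varepsilon}{2\sigma}(e_1+e_2)$.
- Column $t$ is $\frac{\varepsilon}{2\sqrt{1-\sigma^2}}(e_{y_t}-e_{3-y_t})$ if round $t$ is deterministic, and zero otherwise.

Then

$$\|U\|^2\le\frac{\varepsilon^2}2\Big(\frac1{\sigma^2}+\frac T{1-\sigma^2}\Big)=\frac{\varepsilon^2}2(1+\sqrt T)^2=B^2 .$$

On a deterministic round, $Ux_t=\varepsilon e_{y_t}$. The learner pays $1$ and the comparator pays $1-\varepsilon$. On a randomized round, $Ux_t=\frac\varepsilon2(e_1+e_2)$. The learner pays at least $1-1/K$ and the comparator pays at most $1+\varepsilon/2$. Thus

$$M_T-L_T(U)\ge\varepsilon T-\Big(\frac1K+\frac{3\varepsilon}2\Big)N_T.$$

Finally, $\varepsilon T\ge\sqrt2B(\sqrt T-1)$ and $3\varepsilon/2\le3B/\sqrt T$. ∎

**Proof of Corollary 4.** The function $g$ is concave with initial slope $\frac14$, so it is a budget.

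(a) Theorem 1 gives $N_T\le1+g(2T+3N_T)$. Since $N_T\le T$, this yields $N_T=O(T^\theta)$. Substituting back proves the claim.

(b) Let $B$ be the derivative of the convex function $z\mapsto\alpha z^{2\theta}/K$ at $z=\sqrt{2T}$, so that $B=O(T^{\theta-1/2})$. Taking the supremum separately for the two branches of $g$ gives

$$\mathcal R_g(B)\le KB^2+B\sqrt{2T}-\alpha(2T)^\theta/K.$$

For large $T$, Theorem 3 applies and gives

$$\Big(1+\frac{3KB}{\sqrt T}\Big)N_T\ge\alpha(2T)^\theta-K^2B^2-\sqrt2KB.$$

The claim follows because $B=o(\sqrt T)$ and $B+B^2=o(T^\theta)$.

(c) Theorem 3 with $B=\sqrt T/(2K)$ gives $\frac52N_T\ge(T-\sqrt T)/\sqrt2-T/4$. ∎

## B Details of the Parameter-Free Algorithm (Section 3)

**Proof of Lemma 5.**

*Hinge loss.* Claim (i) is immediate. The loss is $\sqrt2$-Lipschitz, which gives (ii). Unstable scores have $m(s,y^\star)<\gamma$, so $\ell(s,y^\star)>1-\gamma=1-\pi_{y^\star}+\gamma$. Every other label has $\ell(s,y)\ge1=1-\pi_y+\gamma$. Also $2\gamma\le\frac23$.

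*Logistic loss.* If $y\ne y^\star$, then $q_y\le\frac12$, which gives (i). Next,

$$\|\nabla\ell(s,y)\|^2=\frac{\|q-e_y\|^2}{(\ln2)^2}\le\frac{2(1-q_y)^2}{(\ln2)^2}.$$

This is always below $9$. It is below $\frac32$ wherever $\ell(s,y)\le\frac54$, since there $q_y\ge2^{-5/4}$. This gives (ii).

If $s$ is unstable, the second largest entry of $q$ exceeds $2^{-5/4}$. The two largest entries are therefore at most $1-2^{-5/4}<2^{-3/4}$, and their labels have loss at least $\frac34$. Every other label has $q_y\le\frac13$, and hence loss at least $\frac54$. This gives (iii). ∎

Let $V_t(\lambda)=\min_U\{L_t(U)+\lambda X_t^2\|U\|^2\}$ and $V_0=0$.

**Lemma B.1.** *For $\lambda\ge c$ and $s=W_t(\lambda)x_t$,*

$$V_t(\lambda)-V_{t-1}(\lambda)\ge\Big(\min\{\ell(s,y_t),1+\gamma\}-\frac{\Lambda^2}{4\lambda}\Big)_+,\tag{3}$$

$$V_t(\lambda)\le V_t(c)+(\lambda-c)\big(1+X_t\|W_t(c)\|\big)^2.\tag{4}$$

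*Proof.* Fix $U$ and put $\delta=X_t\|U-W_t(\lambda)\|$. Strong convexity and $X_t\ge X_{t-1}$ give

$$L_{t-1}(U)+\lambda X_t^2\|U\|^2\ge V_{t-1}(\lambda)+\lambda\delta^2.$$

The loss $\ell(Ux_t,y_t)$ is nonnegative. By Lemma 5(ii), it is also at least $\min\{\ell(s,y_t),1+\gamma\}-\Lambda\delta$. Minimizing over $\delta$ proves (3).

Now let $W^+$ attain $V_t(c)$, and put $\delta=X_t\|W^+-W_t(c)\|$. Adding the strong convexity inequalities at the two minimizers gives

$$2c\delta^2\le\ell(W_t(c)x_t,y_t)-\ell(W^+x_t,y_t)\le3\delta.$$

Since $c\ge2$, we have $\delta\le1$. Evaluating the objective of $V_t(\lambda)$ at $W^+$ proves (4). ∎

**Proof of Theorem 6.** In this proof $\lambda$ always denotes $c+\gamma n/(8r^2)$ for the current $n$ and $r$. Note that $\Lambda^2/(4\lambda)\le3\gamma/4$. We show that at the end of every round $t$,

$$M_t+\frac{\gamma n}8+A\,\frac{\Lambda^2}{4\lambda}\le V_t(\lambda).\tag{5}$$

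By step 1 and (4), we have $V_t(\lambda)\le V_t(c)+\gamma n/8$. So (5) implies $M_t\le V_t(c)$, which is the regret bound. The inequality $M_t\le V_t(c)$ is also (5) for the state $n=A=0$. A reset at the start of the next round therefore preserves (5).

Inequality (5) holds for $t=0$. For the induction step, we apply (3) in four cases.

- *Deterministic and correct.* The left side is unchanged and the right side does not decrease.
- *Stable and wrong.* The left side grows by $1$. The right side grows by at least $1+\gamma-3\gamma/4$.
- *Deterministic, unstable and wrong.* The allowance drops by one, so the left side grows by $1-\Lambda^2/(4\lambda)$. By Lemma 5(i), the right side grows by at least as much.
- *Randomized.* By Lemma 5(iii), the right side grows by at least $1-p_t(y_t)+\gamma/4$, and raising $\lambda$ cannot decrease it. On the left, $M_t$ grows by $1-p_t(y_t)$ and the second term grows by $\gamma/8$. The third term was zero, and it becomes at most
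$$\frac{\gamma^2n}{16\Lambda^2r^2}\cdot\frac{\Lambda^2}4\cdot\frac{8r^2}{\gamma n}=\frac\gamma8.$$

It remains to count the randomized rounds. Consider the rounds played with radius $r$. Let $n_r$ of them be randomized, let $M^{(r)}$ be the total contribution of all these rounds to $M_T$, and put $\kappa=\gamma^2/(16\Lambda^2r^2)\le1$.

Each randomized round contributes at least $\frac13$ to $M^{(r)}$. Between the $i$-th and the $(i+1)$-th of them there are at least $\lfloor\kappa i\rfloor$ deterministic mistakes. So if $n_r\ge1$,

$$3M^{(r)}\ge n_r+\sum_{i=1}^{n_r-1}\lfloor\kappa i\rfloor\ge1+\frac{\kappa n_r(n_r-1)}2\ge\frac{\kappa n_r^2}4 .$$

Hence $n_r\le\sqrt{192}\,(\Lambda/\gamma)\,r\sqrt{M^{(r)}}$. The radii are distinct powers of two, each at most $2(1+B_T)$, so $\sum_r r^2\le\frac{16}3(1+B_T)^2$. By Cauchy–Schwarz,

$$N_T\le\frac\Lambda\gamma\sqrt{192\cdot\tfrac{16}3}\,(1+B_T)\sqrt{M_T}=\frac{32\Lambda}\gamma(1+B_T)\sqrt{M_T}.\qquad∎$$

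**Proof of Theorem 7.** We use the parametrization of Section 4.1. The matrix $W_t(c)$ has rows $\pm\hat w_t/2$, where $\hat w_t$ minimizes $L_{t-1}(w)+\|w\|^2$.

The adversary always picks a least likely label, so $M_T\ge T-N_T/2$. It visits $J$ mutually orthogonal planes in turn. In a plane with orthonormal basis $e_1,e_2$, let $S$ be the running sum of the vectors $y_tx_t$ played there. The adversary plays $e_1$ for $n$ rounds, then $e_2$ for $n$ rounds, and then unit vectors of the plane orthogonal to the current $S$. It leaves the plane as soon as $\|S\|\ge\sqrt n$. Each orthogonal play increases $\|S\|^2$ by one, so a plane takes at most $3n$ rounds.

*The number of randomized rounds.* Let $v$ equal $S/\|S\|$ in each plane, using the final value of $S$. All its margins lie in $[-1,1]$, so $L_T(v)\le T-J\sqrt n$. The corresponding matrix has $\|U\|^2=J/2$. The guarantee gives $J\sqrt n-N_T/2\le CJ/2$. Since $C\le\sqrt n$, we get $N_T\ge J\sqrt n$.

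*The norm of the minimizer.* The objective separates over the planes. Fix a plane and a time, and let $w$ be the component of the minimizer in this plane. If only the first two stages have been played, the objective also separates over the two coordinates. It increases in $|w_j|$ beyond $1$, so $\|w\|_\infty\le1$.

Otherwise, the first two stages ended with $\|S\|<\sqrt n$. Each of $\pm e_1,\pm e_2$ has then occurred as $y_tx_t$ at least $(n-\sqrt n)/2\ge4n/9$ times. At all times $\|S\|\le\sqrt n+1\le n/8$. Write $(1-m)_+=1-m+(m-1)_+$ and compare the objective at $w$ with its value at $0$. This gives

$$\frac{4n}9\big(\|w\|_\infty-1\big)\le\langle w,S\rangle\le\frac{\sqrt2\,n}8\|w\|_\infty\le\frac{2n}9\|w\|_\infty,$$

so $\|w\|_\infty\le2$. Hence $\|\hat w_t\|^2\le8J$ and $B_T^2\le4J$. The last claim follows from $(1+2\sqrt J)\sqrt{3Jn}\le6J\sqrt n$. ∎

## C Details of Delayed and Bandit Feedback (Section 4)

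### C.1 Details of Section 4.1

**Proof of Theorem 8.** Let $\tau$ be the number of unstable rounds, and let $Q$ be the number of unstable rounds with $y_t=y_t^\star$. Let $\Gamma$ be the sum of $p_t(y_t)$ over the unstable rounds. Then $\Gamma\ge\max\{Q,N_T\}/2$.

The function $i\mapsto\min\{i,2R\sqrt i\}$ is $1$-Lipschitz. Induction over the unstable rounds therefore gives

$$\min\{\tau,2R\sqrt\tau\}\le N_T\le2R\sqrt\tau+1.\tag{6}$$

Put $w_t=\sum_{s<t}z_s$, so that $w_t-\tilde w_t=\sum_{s\in P_t}(z_s-h_s)$. Each round belongs to at most $D$ of the sets $P_t$, and $\|z_t\|\le1$. Hence

$$\|w_{T+1}\|^2=\sum_t\big(2\langle w_t,z_t\rangle+\|z_t\|^2\big)\le\sum_t\big(2\langle\tilde w_t,z_t\rangle+\|z_t\|^2+2D\|z_t-h_t\|\big).$$

We bound the last summand in four cases.

- *Stable, $y_t=y_t^\star$.* It is zero.
- *Stable, $y_t\ne y_t^\star$.* It is at most $-(2D+1)+1+2D=0$.
- *Unstable, $y_t\ne y_t^\star$.* Here $z_t=h_t$ and $\langle\tilde w_t,z_t\rangle\le0$, so it is at most $1$.
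- *Unstable, $y_t=y_t^\star$.* It is at most $(2D+1)+1+4D$.

Thus $\|w_{T+1}\|^2\le\tau+(6D+1)Q$. There are exactly $M_T+\Gamma$ rounds with $z_t=y_tx_t$, and on each of them the comparator pays at least $1-\langle v,z_t\rangle$. With $B=\|v\|$, we obtain

$$M_T-L_T(v)\le B\sqrt{\tau+(6D+1)Q}-\Gamma.\tag{7}$$

Let $B\le R$ and $k=12D+2$, so that $(6D+1)Q\le k\Gamma$. By (6), either $\Gamma\ge B\sqrt\tau$ or $\Gamma\ge\tau/2$. In the first case, (7) is at most

$$\sqrt{\Gamma^2+kB^2\Gamma}-\Gamma\le\tfrac12kB^2=(6D+1)B^2.$$

In the second case, it is at most $B\sqrt{(k+2)\Gamma}-\Gamma\le(3D+1)B^2$.

If $R=0$, no round is randomized, so $\Gamma=Q$ and $\tau\le M_T+Q$. For any $v$, the right side of (7) is then at most

$$B\sqrt{M_T}+B\sqrt{(6D+2)Q}-Q\le B\sqrt{M_T}+\tfrac{3D+1}2B^2.\qquad∎$$

### C.2 Details of Section 4.2

**Proof of Theorem 9.**

(a) Divide time into blocks of $D+1$ rounds. Block $j$ has input $e_j$ and an independent uniform target $k_j\in[K]$. Column $j$ of $U$ is $\varepsilon e_{k_j}$, so $\|U\|=B$. The comparator pays $1-\varepsilon$ if the label equals the target, and $1+\varepsilon$ otherwise.

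On a deterministic round, the label is the target, unless the learner predicts the target. In that case it is any other label. On a randomized round, it is a least likely label.

No label of block $j$ arrives before the last prediction of that block. The distributions $p_t$ within the block are therefore independent of $k_j$. Given $p_t$, a deterministic round is a mistake, and its label equals the target with probability $1-1/K$. Its expected surrogate regret is $\varepsilon(1-2/K)\ge\varepsilon/3$. A randomized round has surrogate regret at least $-1/K-\varepsilon$. Summing over the rounds gives

$$\mathbb E\Big[M_T-L_T(U)+\Big(\frac1K+\frac{4\varepsilon}3\Big)N_T\Big]\ge\frac{\varepsilon T}3.$$

Some fixed choice of the targets attains at least this average.

(b) Let $d=1$, $x_t=1$ and $U=e_k$ for a uniform target $k$. The comparator pays $0$ if $y_t=k$, and $2$ otherwise. Label the deterministic rounds as in (a), and give every randomized round the label $1$.

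On deterministic rounds the feedback is always "wrong". On randomized rounds it does not involve $k$. The learner's whole view is therefore independent of $k$. A deterministic round has expected surrogate regret $1-2/K\ge\frac13$, and a randomized round has surrogate regret at least $-2$. Summing over the rounds and fixing the best target proves the claim. ∎
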